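# On a simple convergence proof for the greedy randomized coordinate descent method

Claude

*Autonomous unpublished manuscript*

**Summary**

For linear least-squares problems whose coefficient matrix has full column rank and at least two columns, we give a short proof of the convergence theorem of Bai and Wu for the greedy randomized coordinate descent method. The estimation of the greedy threshold, on which the earlier proofs rest, is replaced by one sum of nonnegative terms. The proof also gives a slightly smaller convergence factor in expectation, and this factor is attained on an example.

**KEYWORDS**

Chebyshev's sum inequality, convergence rate, coordinate descent method, greedy sampling, linear least-squares problem

## 1 | INTRODUCTION

Suppose that $A\in\mathbb{R}^{m\times n}$, $m\ge n$, has full column rank and that $b\in\mathbb{R}^m$. The linear least-squares problem $\min_{x\in\mathbb{R}^n}\|b-Ax\|_2$ then has exactly one solution $x_\star$, characterized by the normal equation

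$$A^TAx_\star=A^Tb. \tag{1}$$

A coordinate descent method approximates $x_\star$ by minimizing the residual norm over one entry of $x$ at a time. Leventhal and Lewis [1] drew this entry with probability proportional to the squared norm of the corresponding column. They proved that the resulting *randomized coordinate descent* (**RCD**) method converges linearly in expectation. Bai and Wu [2], following their work on the Kaczmarz method [3], proposed the *greedy randomized coordinate descent* (**GRCD**) method, which samples only columns whose scaled residuals reach a certain threshold. They obtained a smaller convergence factor for it by estimating this threshold from below.

The shortest argument of this kind known to us is due to Su et al. [4], who worked with the Kaczmarz analogue. They observed that the threshold bounds the progress of every admissible step, so that no expectation need be taken. They also improved the factor by raising the threshold, which changes the method. Li and Zhang [5] had earlier given a deterministic threshold argument for a block version of the GRCD method. The improved factor of Su et al. also holds in expectation for the randomized Kaczmarz method that merely avoids repeating its last row, as shown by Yaniv et al. [6].

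For sampling rules without a threshold, comparisons with uniform sampling are known. Gower et al. [7] obtained one from a variance identity, Steinerberger [8] from Hölder's inequality, and Coleman [9] from Chebyshev's sum inequality in a study of randomized Jacobi iterations.

In this paper, we show that a comparison of the last kind, weighted by the squared column norms, makes the estimation of the threshold unnecessary. The GRCD probabilities are the RCD probabilities multiplied by a nondecreasing function of the progress that a column would make. This fact yields the whole theorem of Bai and Wu. It also gives the improved factor in expectation for the unmodified GRCD method, which, as far as we know, is new.

Section 2 fixes the notation and states the method and the theorem to be proved. Section 3 contains the proof, Section 4 gives two exact examples, and Section 5 concludes the paper.

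## 2 | PRELIMINARIES AND NOTATION

We write $z^{(j)}$ for the $j$th entry of a vector $z$, $e_j$ for the $j$th coordinate vector, and $A_{(j)}$ for the $j$th column of $A$. The energy norm is $\|z\|_{A^TA}=\|Az\|_2$. We abbreviate

$$\lambda=\lambda_{\min}(A^TA),\qquad a_j=\|A_{(j)}\|_2^2,\qquad \gamma=\|A\|_F^2-\min_{1\le j\le n}a_j,$$

where $\|A\|_F^2=\sum_{j=1}^n a_j$. We assume $n\ge2$, since for $n=1$ the first step reaches $x_\star$ and $\gamma$ vanishes. Each $a_j$ is a diagonal entry of $A^TA$, and so is at least $\lambda$. Hence

$$0<\lambda\le\gamma<\|A\|_F^2. \tag{2}$$

For the iterate $x_k$, we set

$$s_k=A^T(b-Ax_k),\qquad g_j=\frac{|s_k^{(j)}|^2}{a_j},$$

suppressing the dependence of $g_j$ on $k$. The GRCD method uses the index set

$$\mathscr{V}_k=\{j\mid g_j\ge\tau_k\},\qquad\text{with}\quad \tau_k=\frac12\max_{1\le j\le n}g_j+\frac{\|s_k\|_2^2}{2\|A\|_F^2}.$$

In the notation of Bai and Wu [2], $\tau_k=\delta_k\|s_k\|_2^2$. Let $\tilde s_k$ agree with $s_k$ on $\mathscr{V}_k$ and vanish elsewhere.

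**Method 1** (The GRCD method [2]). Given $x_0\in\mathbb{R}^n$, for $k=0,1,2,\ldots$:

1. Draw the index $j_k$, taking the value $j$ with probability $p_j=|\tilde s_k^{(j)}|^2/\|\tilde s_k\|_2^2$.
2. Set $x_{k+1}=x_k+\dfrac{s_k^{(j_k)}}{a_{j_k}}\,e_{j_k}$.

The method is well defined when $s_k\ne0$. Indeed, $\|s_k\|_2^2/\|A\|_F^2$ is a weighted mean of the $g_j$, so $\mathscr{V}_k$ contains an index of the largest $g_j$, and $\tilde s_k\neq0$. When $s_k=0$, we have $x_k=x_\star$; we then take $j_k=1$, which leaves the iterate unchanged.

The symbol $\mathbb{E}_k$ stands for the expectation given $j_0,\ldots,j_{k-1}$. The result to be proved is the following.

**Theorem 1** (See Theorem 2 of Bai and Wu [2]). *Let $A\in\mathbb{R}^{m\times n}$, $m\ge n\ge2$, have full column rank, let $b\in\mathbb{R}^m$, and put*

$$\rho_{\mathrm{RCD}}=1-\frac{\lambda}{\|A\|_F^2},\qquad \rho_{\mathrm{GRCD}}=1-\frac{\beta\lambda}{\|A\|_F^2},\qquad \beta=\frac12\left(\frac{\|A\|_F^2}{\gamma}+1\right).$$

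*For every $x_0\in\mathbb{R}^n$, the GRCD iterates have the following properties.*

*(i) They converge to $x_\star$ in expectation.*

*(ii) For $k=1,2,\ldots$, they satisfy*

$$\mathbb{E}\|x_1-x_\star\|_{A^TA}^2\le\rho_{\mathrm{RCD}}\,\|x_0-x_\star\|_{A^TA}^2, \tag{3}$$

$$\mathbb{E}_k\|x_{k+1}-x_\star\|_{A^TA}^2\le\rho_{\mathrm{GRCD}}\,\|x_k-x_\star\|_{A^TA}^2, \tag{4}$$

$$\mathbb{E}\|x_k-x_\star\|_{A^TA}^2\le\rho_{\mathrm{GRCD}}^{\,k-1}\,\rho_{\mathrm{RCD}}\,\|x_0-x_\star\|_{A^TA}^2. \tag{5}$$

## 3 | CONVERGENCE OF THE GRCD ITERATION METHOD

In this section, we prove a stronger form of Theorem 1, without using any result from the literature cited above.

**Theorem 2.** *Under the assumptions of Theorem 1, statements (i) and (ii) hold with $\rho_{\mathrm{GRCD}}$ replaced by*

$$\rho=1-\frac{\lambda}{\gamma}.$$

*Proof.* Put $u_k=A(x_\star-x_k)$, so that $s_k=A^Tu_k$ by Equation (1). The update reads

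$$u_{k+1}=u_k-\frac{A_{(j_k)}^Tu_k}{a_{j_k}}\,A_{(j_k)}.$$

This is the orthogonal projection of $u_k$ onto the hyperplane perpendicular to $A_{(j_k)}$, whence

$$s_{k+1}^{(j_k)}=0\qquad\text{and}\qquad\|u_{k+1}\|_2^2=\|u_k\|_2^2-g_{j_k}. \tag{6}$$

Fix $j_0,\ldots,j_{k-1}$. If $s_k=0$, then $u_k=u_{k+1}=0$ and the one-step estimates are trivial. Otherwise, let all sums run over the indices at which $s_k$ is nonzero, these being the only ones that can be drawn, and put $\Gamma_k=\sum_j a_j$.

The ratio $p_j/a_j$ equals $0$ if $g_j<\tau_k$ and $g_j/\|\tilde s_k\|_2^2$ otherwise, so it is a nondecreasing function of $g_j$. Every term of the following double sum is therefore nonnegative:

$$
\begin{aligned}
0&\le\frac12\sum_{i,j}a_ia_j\left(\frac{p_i}{a_i}-\frac{p_j}{a_j}\right)(g_i-g_j)\\
&=\Big(\sum_j a_j\Big)\Big(\sum_j p_jg_j\Big)-\Big(\sum_j p_j\Big)\Big(\sum_j a_jg_j\Big)
=\Gamma_k\,\mathbb{E}_k[g_{j_k}]-\|s_k\|_2^2.
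\end{aligned}\tag{7}
$$

Since $(A^TA)^2-\lambda A^TA$ is positive semidefinite, we have $\|s_k\|_2^2\ge\lambda\|u_k\|_2^2$. Equations (6) and (7) now give

$$\mathbb{E}_k\|u_{k+1}\|_2^2\le\left(1-\frac{\lambda}{\Gamma_k}\right)\|u_k\|_2^2.$$

Here $\Gamma_0\le\|A\|_F^2$, and $\Gamma_k\le\gamma$ for $k\ge1$ because $s_k^{(j_{k-1})}=0$. This proves Equation (3), and Equation (4) with the factor $\rho$. As $0\le\rho<1$ by Equation (2), taking full expectations and iterating gives Equation (5) with the factor $\rho$, and hence statement (i). □

**Corollary 1.** *Under the assumptions of Theorem 1, we have $0\le\rho<\rho_{\mathrm{GRCD}}<\rho_{\mathrm{RCD}}$. In particular, Theorem 1 holds.*

*Proof.* By definition, $\rho_{\mathrm{GRCD}}=\frac12(\rho+\rho_{\mathrm{RCD}})$, and Equation (2) gives $0\le\rho<\rho_{\mathrm{RCD}}$. □

*Remark 1.* Equation (7) is the classical proof of Chebyshev's sum inequality (see Section 2.17 of Hardy et al. [10]). The projection identity and the eigenvalue bound already belong to the analysis of the RCD method [1]. The vanishing entry of $s_{k+1}$ was used by Bai and Wu [2], and the quantity $\Gamma_k$ appears in the work of Su et al. [4].

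*Remark 2.* Transferred to the present setting, the argument of Su et al. [4] for Theorem 1 shares Equation (6) and the eigenvalue bound with ours. It then takes three further steps:

1. It bounds $g_{j_k}$ from below by $\tau_k$.
2. It bounds the maximum in $\tau_k$ from below by a weighted mean over the nonzero entries of $s_k$.
3. It combines this mean with the other half of $\tau_k$, a mean over all entries, to form $\beta$.

Equation (7) replaces all three steps. Neither the maximum, nor the formula for $\tau_k$, nor $\beta$ occurs in the proof of Theorem 2. Their argument is itself brief, so the saving is a few lines, and consists in having no threshold to estimate. Their argument also gives the factor $\rho_{\mathrm{GRCD}}$ for every realization, which is more than Theorem 1 asserts and which ours does not give. The factor $\rho$ cannot be obtained in that way (see Example 2).

*Remark 3.* The proof needs only that $p_j=a_j\varphi_k(g_j)$ for some nondecreasing function $\varphi_k$ on $[0,\infty)$ with $\varphi_k(0)=0$, which may depend on the earlier iterates. Theorem 2 therefore holds for any choice of thresholds with $0\le\tau_k\le\max_j g_j$. This includes the relaxed thresholds

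$$\tau_k=\theta\max_{1\le j\le n} g_j+(1-\theta)\frac{\|s_k\|_2^2}{\|A\|_F^2},\qquad 0\le\theta\le1,$$

of Zhang and Guo [11], with a factor independent of $\theta$.

## 4 | ILLUSTRATIVE EXAMPLES

In both examples, $A$ is the $n\times n$ identity matrix and $x_0=0$. Thus $\lambda=1$, $\|A\|_F^2=n$, $\gamma=n-1$, and $s_k=x_\star-x_k$. Each step sets one entry of $s_k$ to zero and leaves the others unchanged.

**Example 1.** Let $b=(1,\ldots,1)^T$. Every realization has

$$\|s_0\|_2^2=n,\qquad\|s_1\|_2^2=n-1,\qquad\|s_2\|_2^2=n-2.$$

The first step reduces the squared error by exactly the factor $1-1/n=\rho_{\mathrm{RCD}}$, and the second by exactly $1-1/(n-1)=\rho$. Hence both one-step estimates in Theorem 2 are attained for every $n\ge2$. The first step also shows that Equation (4) can fail at a point where no entry of $s_k$ vanishes, so some use of the preceding step is unavoidable.

**Example 2.** Let $n=3$ and $b=(20,9,10)^T$, so that $\rho=1/2$. Then $\tau_0=200+581/6$ and $\mathscr{V}_0=\{1\}$, which gives $s_1=(0,9,10)^T$. Next, $\tau_1=50+181/6<81$, so $\mathscr{V}_1=\{2,3\}$. With probability $81/181$ the second column is drawn, and in that case

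$$\frac{\|s_2\|_2^2}{\|s_1\|_2^2}=\frac{100}{181}>\rho.$$

The expected value of this ratio is $16200/32761<1/2$, in agreement with Theorem 2. Thus the one-step factor $\rho$ holds in expectation, but not for every realization.

## 5 | CONCLUDING REMARKS

For least-squares problems of full column rank with $n\ge2$, we have derived the convergence theorem of the GRCD method from the monotonicity of its sampling rule, without estimating its threshold. The proof lowers the expected convergence factor, from the second step on, to $1-\lambda_{\min}(A^TA)/\gamma$. This factor is attained in the worst case, although it is close to the RCD factor when $n$ is large. An explanation of the much faster convergence observed in practice [2] will therefore need further information about the matrix or the residuals.
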